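# The Four-Sample Closeness Statistic Is Fragile: Tight Bounds for Distances Near Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample-optimal closeness tester of Diakonikolas, Gouleakis, Kane, Peebles, and Price thresholds a signed sum of four empirical total variation distances. Canonne and Sun reanalyzed it through characteristic functions and suggested that their method should apply more widely. This note determines what remains of the guarantee when total variation is replaced, inside the statistic, by a norm within a factor $1+\eta$ of it, for $\eta\le 1/2$. Let $n^*$ be the optimal sample complexity for domain size $k$, sufficiently small distance $\varepsilon$, and error $\delta\le1/4$. Thresholding the statistic, on one or both sides, has worst-case sample complexity
$$\Theta(n^*),\qquad \Theta\Big(n^*+\frac{k\eta}{\varepsilon}+\frac{k\eta^{4/3}}{\varepsilon^{4/3}}\Big),\qquad \Theta\Big(n^*+\frac{k\eta}{\varepsilon^2}\Big)$$
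for norms that embed isometrically in $L_1$, for earth mover's distances, and for arbitrary norms, respectively. The middle lower bound holds even for Euclidean ground metrics in high dimension.

---

A *closeness tester* receives i.i.d. samples from two unknown distributions $p,q$ on $[k]$. It must accept if $p=q$ and reject if $\mathrm{TV}(p,q)=\frac12\|p-q\|_1>\varepsilon$, and may err with probability at most $\delta$. Following work on constant $\delta$ [CDVV14], the cost of this task was determined in all parameters.

**Theorem 1** ([DGKPP21]). *For $k\ge2$, $\delta\le 1/4$, and $\varepsilon$ below an absolute constant, closeness testing takes $\Theta(n^*)$ samples, where*
$$n^*=\max\Big(\frac{\log(1/\delta)}{\varepsilon^2},\ \frac{k^{2/3}\log^{1/3}(1/\delta)}{\varepsilon^{4/3}},\ \frac{k^{1/2}\log^{1/2}(1/\delta)}{\varepsilon^2}\Big).$$

The statistic behind the upper bound makes sense for any distance $D(p,q)=\|p-q\|$ given by a norm on sum-zero vectors. Let $X,X'$ be the count vectors of two batches of $n$ samples from $p$, let $Y,Y'$ be those of two batches from $q$, and set
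$$Z_D=\frac1n\Big(\|X-Y\|+\|X'-Y'\|-\|X-X'\|-\|Y-Y'\|\Big).$$
Two of the three ingredients of the analysis hold whenever $D\lesssim\mathrm{TV}$: the statistic has mean zero if $p=q$, and it has bounded differences. The third is the *expectation gap*:
$$\mathrm{TV}(p,q)>\varepsilon\quad\Longrightarrow\quad \mathbb E Z_{\mathrm{TV}}\gtrsim\Delta:=\min\Big(\varepsilon,\ \varepsilon^2\frac nk,\ \varepsilon^2\sqrt{\frac nk}\Big).\tag{1}$$
Canonne and Sun [CS22] derived (1) from Zolotarev's identity, which applies to any integrable real random variable. One may then hope that the gap belongs to the four-sample recipe in general, or at least that it survives a slight change of distance.

**Our contribution.** We determine, up to constant factors, the extent to which the second hope is true. Call $D$ *$\eta$-close* if $\mathrm{TV}\le D\le(1+\eta)\mathrm{TV}$. Besides arbitrary norms, we consider two classes.

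- $D$ is of *$L_1$ type* if $\|x\|=\int|\langle f,x\rangle|\,d\omega(f)$ for a measure $\omega$ on $\mathbb R^k$. Examples are weighted $\ell_1$ distances and transport distances on trees.
- $D$ is an *earth mover's distance* $W_\rho$ if it is the least cost of transporting $p$ to $q$ under a metric $\rho$ on $[k]$. It is $\eta$-close exactly when all nonzero values of $\rho$ lie in $[1,1+\eta]$.

Let $n_D$ be the least $n$ for which some rule "accept iff $Z_D\in I$", with $I$ an interval, is a closeness tester. The interval may depend on $D$ and on all parameters.

**Theorem 2.** *There is an absolute $\varepsilon_0>0$ such that, for $k\ge2$, $0<\varepsilon\le\varepsilon_0$, $0<\delta\le1/4$ and $0\le\eta\le1/2$, the supremum of $n_D$ over $\eta$-close distances $D$ is*

*(a) $\Theta(n^*)$ for distances of $L_1$ type;*

*(b) $\Theta\big(n^*+k\eta/\varepsilon+k(\eta/\varepsilon)^{4/3}\big)$ for earth mover's distances, even when $\rho$ is required to embed isometrically in Euclidean $\mathbb R^k$;*

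*(c) $\Theta\big(n^*+k\eta/\varepsilon^2\big)$ for arbitrary norms.*

*The upper bounds use a one-sided threshold. The distances in the lower bounds depend only on $k$ and $\eta$.*

For constant $\varepsilon$ and $\delta$, the statistic therefore stays optimal throughout class (b) or (c) if and only if $\eta=O(k^{-1/3})$. A norm within one percent of total variation can raise the cost to $k/\varepsilon^2$, the price of learning both distributions. These lower bounds concern thresholding $Z_D$: the testing problem itself is unchanged, and we make no claim about arbitrary functions of $Z_D$.

The mean of $Z_D$ is an energy distance between the laws of two batches [SR13]. Its nonnegativity for norms of $L_1$ type is classical [BDK66], and part (a) makes this quantitative by extending the argument of [CS22]. Transport versions of the statistic are used to train generative models [SZRM18], and Fatras et al. [FZM+21] found negative values of the mean for Wasserstein distances of order at least $2$. Earth mover's distances need not embed in $L_1$ [NS07], but this alone says nothing about multinomial laws or sample complexity. In a different setting, the ordinary energy statistic is suboptimal for testing smooth densities [GJPS23]. We know of no earlier tight analysis of $Z_D$ for the classes in Theorem 2.

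**Organization.** Section 1 explains the ideas and Section 2 collects the tools. Sections 3, 4 and 5 bound the expectation for the three classes. Section 6 deduces Theorem 2, and Section 7 treats calibration by permutations.

## 1 Outline and intuition

For a norm of $L_1$ type, we apply the characteristic function argument to each linear form $\langle f,X\rangle$. Unlike for a single coordinate, higher-order terms can now cancel the difference of means. Closeness to total variation prevents this from happening on average over $f$.

For the other two classes we prove
$$\mathbb EZ_D\ \ge\ c\Delta-C\cdot\mathrm{loss}-C/\sqrt n .$$
The loss is $\eta^2k/n$ for earth mover's distances and $\eta\min(1,\sqrt{k/n})$ for arbitrary norms. Solving $\Delta\asymp\mathrm{loss}$ gives the extra terms in Theorem 2.

The matching examples have two parts. The first is a Paninski-type perturbation [Pan08], which makes $p$ and $q$ far apart while adding little to the mean. In the second, $p$ and $q$ are thinly spread on disjoint sets, and the distance makes their contribution *negative*.

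For earth mover's distances, we lengthen and shorten edges according to a Hadamard matrix. Its small operator norm keeps the metric Euclidean, while a matching can use the short edges and avoid the long ones. For general norms, we also hide the mean shift of the first part by passing to a quotient norm. Finally, continuity turns a negative mean into a zero mean, which defeats two-sided thresholds as well.

## 2 Technical preliminaries

Constants $c,C$ and those hidden in $\lesssim,\asymp,O(\cdot)$ are absolute unless a subscript says otherwise. Throughout, $\eta\le1/2$.

For independent integrable real variables $\xi,\zeta$, with independent copies $\xi',\zeta'$ and characteristic functions $\varphi_\xi,\varphi_\zeta$, put
$$\mathcal E(\xi,\zeta):=2\mathbb E|\xi-\zeta|-\mathbb E|\xi-\xi'|-\mathbb E|\zeta-\zeta'|=\frac2\pi\int_0^\infty\frac{|\varphi_\xi(t)-\varphi_\zeta(t)|^2}{t^2}\,dt .\tag{2}$$
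As in [CS22], the equality follows from $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$.

A tilde denotes Poissonized counts: $\tilde X_j,\tilde X'_j\sim\mathrm{Poi}(np_j)$ and $\tilde Y_j,\tilde Y'_j\sim\mathrm{Poi}(nq_j)$, all independent. We write $d_j=n|p_j-q_j|$ and $s_j=n(p_j+q_j)$. For a seminorm $N$ on $\mathbb R^k$, let
$$\mathcal E_N=2\,\mathbb EN(\tilde X-\tilde Y)-\mathbb EN(\tilde X-\tilde X')-\mathbb EN(\tilde Y-\tilde Y').$$

**Fact 3.** *Suppose $N\le\frac32\|\cdot\|_1$ depends only on a set of coordinates that has mass at most $b$ under each of $p$ and $q$. Replacing the Poissonized counts by the true counts changes $\mathcal E_N$ by at most $12b\sqrt n$.*

*Proof.* Take the first $n$ and the first $\mathrm{Poi}(n)$ terms of one sample sequence. On the relevant coordinates, the two count vectors differ in expected $\ell_1$ norm by at most $b\sqrt n$. The four distances involve eight occurrences of count vectors. ∎

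**Fact 4.** *Let $V,V'\sim\mathrm{Poi}(\lambda)$ and $U\sim\mathrm{Poi}(\lambda+d)$ be independent, with $d\ge0$. Then*

*(i) $\max_r\Pr[V=r]\lesssim(1+\lambda)^{-1/2}$ and $\mathbb E|V-V'|\ge2\lambda/\sqrt{1+6\lambda}$;*

*(ii) $\mathcal E(U,V)\le2d^2\Pr[V=V']\lesssim d^2/\sqrt{1+\lambda}$;*

*(iii) $\mathcal E(U-d,V)\lesssim(1+d^2/\lambda)/\sqrt\lambda$ if $\lambda>0$.*

*Proof.* Put $T=V-V'$. The first half of (i) follows from Stirling's formula. The second is Hölder's inequality $\mathbb E|T|\ge(\mathbb ET^2)^{3/2}(\mathbb ET^4)^{-1/2}$, with $\mathbb ET^2=2\lambda$ and $\mathbb ET^4=2\lambda+12\lambda^2$.

For the rest we use $|e^z-1|\le\min(2,|z|)$ when $\Re z\le0$. Since $\varphi_U=\varphi_V\,e^{d(e^{it}-1)}$, we have $|\varphi_U-\varphi_V|\le d\,|\varphi_{V+1}-\varphi_V|$. By (2),
$$\mathcal E(U,V)\le d^2\,\mathbb E\big[|T+1|+|T-1|-2|T|\big]=2d^2\Pr[T=0].$$

Likewise, $|\varphi_{U-d}-\varphi_V|\le|\varphi_V|\min(2,dt^2/2)$. The function $|\varphi_V|^2$ is $2\pi$-periodic and at most $e^{-4\lambda t^2/\pi^2}$ on $[-\pi,\pi]$. So $[0,\pi]$ contributes $O(d^2\lambda^{-3/2})$ to (2), and the period centered at $2\pi j$ contributes $O(j^{-2}\lambda^{-1/2})$. Summing over $j\ge1$ gives (iii). ∎

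**The template.** Both examples use the following distributions. Let $k\ge7$ and $K=2\lfloor(k-1)/6\rfloor$. Fix disjoint sets $S,A,B\subseteq[k]$ of size $K$, an element $o$ outside them, and a vector $\sigma\in\{\pm1\}^S$ with sum zero. Given $\beta\le1/4$, $\varepsilon\le\beta/4$ and $m\le\beta n$, define $p,q$ as follows.

- On $S$, $p_j=(\beta+2\varepsilon\sigma_j)/K$ and $q_j=(\beta-2\varepsilon\sigma_j)/K$.
- The distribution $p$ puts mass $m/n$ on $A$, and $q$ puts mass $m/n$ on $B$.
- All remaining mass is on $o$.

Such a *template pair* has $\mathrm{TV}(p,q)\ge2\varepsilon$ and $p_o=q_o\ge1-2\beta$. For $j\in S$, the variable $\sigma_j(\tilde X_j-\tilde Y_j)$ is distributed as $U-V$ in Fact 4, with
$$\lambda=\frac{n(\beta-2\varepsilon)}K\ge\frac{\beta n}{2K},\qquad d=\frac{4n\varepsilon}K.\tag{3}$$

## 3 Expectation gap for distances of $L_1$ type

**Lemma 5.** *If $D$ is $\eta$-close and of $L_1$ type, and $\mathrm{TV}(p,q)>\varepsilon$, then $\mathbb EZ_D\ge c\Delta-C/\sqrt n$.*

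*Proof.* We use the following bound for a single linear form, proved at the end of the section.

**Claim 6.** *For nonzero $f\in\mathbb R^k$, let*
$$a(f)=\Big(n|\langle f,p-q\rangle|-\frac16\sum_jd_j|f_j|\Big)_+,\qquad b(f)=\sum_j(1+\sqrt{s_j}+d_j)|f_j|.$$
*Then $\mathcal E(\langle f,\tilde X\rangle,\langle f,\tilde Y\rangle)\ge a(f)^2/(\pi b(f))$.*

Adding a constant to all coordinates of $f$ does not affect its action on sum-zero vectors, so we may assume that $\omega$ is supported on $\{f_1=0\}$. Then
$$\int|f_j|\,d\omega=\|e_j-e_1\|\le3/2.$$
Hence $N(x)=\int|\langle f,x\rangle|\,d\omega$ extends our norm to $\mathbb R^k$ and satisfies $N\le\frac32\|\cdot\|_1$.

Let $L=\sum_jd_j>2n\varepsilon$. Using $D\ge\mathrm{TV}$ and $\sum_j\sqrt{s_j}\le\sqrt{2nk}$, we obtain
$$\int a\,d\omega\ge\frac L2-\frac16\cdot\frac32L=\frac L4,\qquad\int b\,d\omega\le\frac32\big(k+\sqrt{2nk}+L\big).$$
Claim 6 and the Cauchy–Schwarz inequality give
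$$\mathcal E_N\ge\frac{(\int a\,d\omega)^2}{\pi\int b\,d\omega}\gtrsim\frac{L^2}{k+\sqrt{nk}+L}\gtrsim n\Delta .$$
Fact 3 finishes the proof. ∎

We record the coordinate case for later use. Taking $f=e_j$ in Claim 6 gives $\mathcal E(\tilde X_j,\tilde Y_j)\gtrsim d_j^2/(1+\sqrt{s_j}+d_j)$, which is the Poisson bound of [DGKPP21, CS22]. Let $G=\sum_j\mathcal E(\tilde X_j,\tilde Y_j)$. When $\mathrm{TV}(p,q)>\varepsilon$, Cauchy–Schwarz and $d_j\le s_j$ respectively yield
$$G\gtrsim n\Delta\qquad\text{and}\qquad G\gtrsim\sum_j\frac{d_j^2}{1+s_j}.\tag{4}$$

*Proof of Claim 6.* Let $u,v$ be the two characteristic functions, and let $0<t\le1/b(f)$. Then
$$|u||v|=\exp\Big(-\sum_js_j(1-\cos tf_j)\Big)\ge e^{-1/2}.$$
Their arguments differ by $\theta=\sum_jn(p_j-q_j)\sin(tf_j)$, and $|\theta|\le1$. Since $|tf_j|\le1$, we have $|\sin(tf_j)-tf_j|\le t|f_j|/6$, so $|\theta|\ge t\,a(f)$. Therefore
$$|u-v|^2\ge2|u||v|(1-\cos\theta)\ge2e^{-1/2}\cdot\tfrac{11}{24}\theta^2\ge\tfrac12t^2a(f)^2.$$
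Restricting the integral in (2) to $[0,1/b(f)]$ proves the claim. ∎

## 4 Expectation gap for earth mover's distances

We first bound the loss, and then construct a Euclidean metric that incurs it.

**Lemma 7.** *If $D=W_\rho$ is $\eta$-close and $\mathrm{TV}(p,q)>\varepsilon$, then $\mathbb EZ_D\ge c\Delta-C\eta^2k/n-C/\sqrt n$.*

*Proof.* The following claim limits how negative the mean can be for any norm. Its proof closes the section.

**Claim 8.** *Every seminorm $N\le\|\cdot\|_1$ satisfies $\mathcal E_N\ge-C\sum_jd_j/\sqrt{1+s_j}$.*

By Lemma 5 we may assume $\eta>0$. Define $\rho'=1+(\rho-1)/\eta$ on pairs of distinct points. Its values lie in $[1,2]$, so it is a metric. For any metric, an optimal plan can leave the common mass in place and move only the excess, whose total is $\mathrm{TV}$. Hence
$$W_\rho=(1-\eta)\mathrm{TV}+\eta W_{\rho'}.$$

Let $N(x)$ be the supremum of $\langle f,x\rangle$ over all $f\in[-1,1]^k$ that are $1$-Lipschitz for $\rho'$. Then $N\le\|\cdot\|_1$. Since $\rho'\le2$, Kantorovich duality shows that $N$ extends $W_{\rho'}$. By Fact 3, Claim 8 and (4),
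$$
\begin{aligned}
n\,\mathbb EZ_D&\ge\frac{1-\eta}2G+\eta\,\mathcal E_N-12\sqrt n\\
&\ge\frac G4-C\eta\sqrt{kG}-12\sqrt n\\
&\ge\frac G8-2C^2\eta^2k-12\sqrt n .
\end{aligned}
$$
The lemma follows from $G\gtrsim n\Delta$. ∎

**Lemma 9.** *For each $\beta\in(0,1/4]$ there is $c_\beta>0$ such that the following holds. If $\eta k\ge1/c_\beta$, there is a Euclidean metric $\rho$, depending only on $k$ and $\eta$, for which $W_\rho$ is $\eta$-close. For this metric, whenever $\varepsilon\le c_\beta$ and*
$$1/c_\beta\le n\le c_\beta\,k\max\big(\eta/\varepsilon,(\eta/\varepsilon)^{4/3}\big),$$
*some template pair has $\mathbb EZ_{W_\rho}\le C\sqrt{\beta/n}$, with $C$ absolute.*

*Proof.* **The metric.** Let $h=\eta/240$, and let $M$ be the power of two in $[120/h,240/h)$. Let $H$ be the $M\times M$ Sylvester–Hadamard matrix. Its entries are $\pm1$, at least half are $+1$, and its operator norm is $\sqrt M$.

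Choose $m_0=\lfloor K/M\rfloor\asymp\eta k$ disjoint *blocks*. Block $\ell$ consists of points $a_{\ell1},\dots,a_{\ell M}\in A$ and $b_{\ell1},\dots,b_{\ell M}\in B$. Consider the symmetric $k\times k$ matrix with ones on the diagonal, entry $hH_{ij}$ for the pair $\{a_{\ell i},b_{\ell j}\}$, and zeros elsewhere. It is positive definite because $h^2M<1$, so it is the Gram matrix of $k$ unit vectors.

Let $\rho_0$ be the distance between these vectors, divided by $\sqrt2$. Then
$$\rho_0(a_{\ell i},b_{\ell j})=\sqrt{1-hH_{ij}},$$
and all other distinct points are at distance $1$. The metric $\rho=\rho_0/\sqrt{1-h}$ has nonzero values in $[1,1+\eta]$. The scaling factor is below $2$, so it suffices to bound the mean for $\rho_0$.

**The gain from matching.** Let $m=\min(m_0,\lfloor\beta n\rfloor)$. For small $c_\beta$ we have $m\ge1800$. In each of the first $m$ blocks, let $p$ spread mass $1/n$ uniformly on the $a$-points, and let $q$ do the same on the $b$-points. Within the support of $p$, and within that of $q$, all distances equal $1$. The two subtracted terms of the statistic are thus the same as for total variation.

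We now match the batch $X$ to the batch $Y$. First pair off identical points as far as possible, which leaves $\frac12\|X-Y\|_1$ points on each side. Call a block *good* if it holds exactly one sample from each batch and the corresponding entry of $H$ is $+1$. Each of the $m$ blocks is good with probability at least
$$\tfrac12(1-1/n)^{2(n-1)}\ge\tfrac1{2e^2}\ge\tfrac1{15}.$$
Match the two samples in every good block, at cost at most $1-h/2$ per pair.

Match the remaining points using as few within-block pairs as possible. Two such pairs in different blocks could both be removed by exchanging partners, so all of them lie in one block. Their number is at most $\max_\ell R_\ell$, where $R_\ell\sim\mathrm{Bin}(n,1/n)$ counts the samples of $X$ in block $\ell$. Moreover,
$$\mathbb E\max_\ell R_\ell\le\Big(\sum_\ell\mathbb ER_\ell^2\Big)^{1/2}\le\sqrt{2m}.$$
Each such pair costs at most $1+h/2$, and every other remaining pair costs $1$. The same applies to $X',Y'$, so
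$$n\,\mathbb EZ_{W_{\rho_0}}\le n\,\mathbb EZ_{\mathrm{TV}}-h\Big(\frac m{15}-\sqrt{2m}\Big)\le n\,\mathbb EZ_{\mathrm{TV}}-\frac{hm}{30}.\tag{5}$$

**The total variation term.** The coordinate $o$ contributes zero to $\mathbb EZ_{\mathrm{TV}}$, since $p_o=q_o$. By Fact 4(ii), each of the $2mM$ block coordinates in use has $\mathcal E(\tilde X_j,\tilde Y_j)\le2/M^2$. Fact 3 gives
$$n\,\mathbb EZ_{\mathrm{TV}}\le\frac K2\mathcal E(U,V)+\frac{2m}M+24\beta\sqrt n .$$
Here $2m/M\le hm/60$. It remains to show $K\mathcal E(U,V)\le hm/30$, where $hm\asymp_\beta\min(\eta^2k,\eta n)$.

By (3) and Fact 4(ii),
$$K\mathcal E(U,V)\lesssim_\beta k\varepsilon^2\min\big((n/k)^2,(n/k)^{3/2}\big).$$
The upper bound on $n$ makes the right side at most $c_\beta^{3/2}\eta^2k$. When $n\le\eta k$, it is also at most $\varepsilon^2\eta n\le c_\beta^2\eta n$. Taking $c_\beta$ small enough completes the proof. ∎

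*Proof of Claim 8.* For $w\in\mathbb R_+^k$, let $g(w)=\mathbb EN(T)$, where $T=P-P'$ and $P,P'$ are independent vectors of independent Poisson variables with means $w$.

Let $w^0$ be the coordinatewise minimum of $np$ and $nq$. Then $\tilde X-\tilde Y$ is distributed as $T+R$, where $T$ has parameter $w^0$ and $R$ is independent of $T$. Since $T$ is symmetric,
$$\mathbb EN(\tilde X-\tilde Y)=\tfrac12\mathbb E\big[N(T+R)+N(T-R)\big]\ge g(w^0).$$

Differentiating in a Poisson mean gives
$$\partial_jg(w)=\mathbb E\big[N(T+e_j)+N(T-e_j)-2N(T)\big].$$
Condition on everything except $P_j$. The expression becomes $\mathbb E[\psi(P_j+1)-\psi(P_j)]$, where $\psi=N(T)-N(T-e_j)\in[-1,1]$. By unimodality of the Poisson law and Fact 4(i), it is at most $2\max_r\Pr[P_j=r]\lesssim(1+w_j)^{-1/2}$.

Integrating from $w^0$ to $np$ and from $w^0$ to $nq$, we get
$$-\mathcal E_N\le g(np)+g(nq)-2g(w^0)\lesssim\sum_j\big|\sqrt{1+np_j}-\sqrt{1+nq_j}\big|\le\sum_j\frac{d_j}{\sqrt{1+s_j}}.\qquad∎$$

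## 5 Expectation gap for arbitrary norms

Here the most direct comparison with total variation already gives the right sample complexity.

**Lemma 10.** *If $D$ is $\eta$-close and $\mathrm{TV}(p,q)>\varepsilon$, then $\mathbb EZ_D\ge c\Delta-2\eta\min(1,\sqrt{k/n})-C/\sqrt n$.*

*Proof.* We have $Z_D\ge Z_{\mathrm{TV}}-\frac{\eta}{2n}\big(\|X-X'\|_1+\|Y-Y'\|_1\big)$. Each of the last two norms has mean at most $\min(2n,\sqrt{2nk})$. Now apply Lemma 5 to $\mathrm{TV}$. ∎

**Lemma 11.** *For each $\beta\in(0,1/4]$ there is $c_\beta>0$ such that the following holds. For $k\ge7$ and $\eta>0$ there is an $\eta$-close distance $D$ that depends only on $k$ and $\eta$. For this distance, whenever $\varepsilon\le c_\beta$ and $n\le c_\beta k\eta/\varepsilon^2$, some template pair has $\mathbb EZ_D\le C\sqrt{\beta/n}$, with $C$ absolute.*

*Proof.* **The norm.** Define the seminorms
$$
\begin{aligned}
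Q(x)&=\min_{t\in\mathbb R}\|x_S-t\sigma\|_1,\\
N_1(x)&=\|x_S\|_1+\|x_A\|_1+\|x_B\|_1,\\
N_2(x)&=(1+\eta)Q(x)+\max\big(\|x_A\|_1,\|x_B\|_1\big),
\end{aligned}
$$
and let $N=\max(N_1,N_2)$. Since $N_1\le N\le(1+\eta)N_1$, the norm
$$\|x\|=\frac12\Big(N(x)+\sum_{j\notin S\cup A\cup B}|x_j|\Big)$$
defines an $\eta$-close distance. For a template pair, the last sum contributes zero to $\mathbb EZ_D$. By Fact 3, it suffices to prove $\mathcal E_N\le C\sqrt{\beta n}$.

**The distributions.** With $U,V$ as in (3) and independent copies $U',V'$, set
$$\nu=\tfrac12\big(\mathbb E|U-U'|+\mathbb E|V-V'|\big),\qquad\alpha=\tfrac18\min(\eta\nu,1),\qquad m=\alpha K.$$
Since $\nu\le2\lambda+d=2\beta n/K$, we have $m\le\beta n$. Spread the mass $m/n$ uniformly on $A$ for $p$ and uniformly on $B$ for $q$.

Put $\chi=d^2/\lambda\le32n\varepsilon^2/(\beta K)$. By choosing $c_\beta$ small, we can make $\chi/\eta$ smaller than any given constant. Fact 4 gives
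$$\mathcal E(U,V)\lesssim\chi\min(\nu,\sqrt\lambda),\qquad\mathcal E(U-d,V)\lesssim1/\sqrt\lambda.$$
Let $\mathcal E_*$ be the smaller of these two energies. Then $\mathcal E_*\lesssim\min(\chi\nu,\sqrt\chi)$, so we may assume
$$\mathcal E(U,V)\le\eta\nu,\qquad\mathcal E_*\le\alpha/2.\tag{6}$$

**Two batches from the same distribution.** Let $x=\tilde X-\tilde X'$. The case of $\tilde Y-\tilde Y'$ is identical. We have $\mathbb E\|x_S\|_1=K\nu$, and we show that $Q(x)$ is nearly as large.

The minimizer $t$ in the definition of $Q$ satisfies $K|t|\le2\|x_S\|_1$ by the triangle inequality. Let $\gamma=\sum_{j\in S}\sigma_j\operatorname{sgn}(x_j)$. Pairing $x_S-t\sigma$ with $\operatorname{sgn}(x_S)$ gives
$$Q(x)\ge\|x_S\|_1-\frac2K\|x_S\|_1|\gamma|.$$
The coordinates of $x$ are independent and symmetric, so $\mathbb E\gamma^2\le K$. Also $\mathbb E\|x_S\|_1^2\le K\,\mathbb E\|x_S\|_2^2=2K\beta n$. By Cauchy–Schwarz, $\mathbb EQ(x)\ge K\nu-2\sqrt{2\beta n}$.

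For $j\in A$, the bound $\min(\tilde X_j,\tilde X_j')\le\tilde X_j\tilde X_j'$ gives $\mathbb E|x_j|\ge2\alpha-2\alpha^2\ge\frac74\alpha$. Hence
$$\mathbb EN(x)\ge\mathbb EN_2(x)\ge K\big((1+\eta)\nu+\tfrac74\alpha\big)-5\sqrt{\beta n}.\tag{7}$$

**Two batches from different distributions.** Let $x=\tilde X-\tilde Y$. For every fixed $t$, we have $\mathbb E|U-V-t|=\nu+\frac12\mathcal E(U-t,V)$. Use $t=0$ for $N_1$ and the better of $t\in\{0,d\}$ for $N_2$. With (6), this gives
$$
\begin{aligned}
\mathbb EN_1(x)&=K\big(\nu+\tfrac12\mathcal E(U,V)+2\alpha\big)\le K(1+\eta)\nu,\\
\mathbb EN_2(x)&\le K(1+\eta)\big(\nu+\tfrac12\mathcal E_*\big)+m+\sqrt{2m}\le K\big((1+\eta)\nu+\tfrac32\alpha\big)+\sqrt{2\beta n}.
\end{aligned}
$$
Here $m+\sqrt{2m}$ bounds the expected maximum of two independent $\mathrm{Poi}(m)$ variables.

Both $N_1(x)$ and $N_2(x)$ are $\frac32$-Lipschitz in each of a family of independent Poisson variables with total mean at most $4\beta n$. By the Efron–Stein inequality, each has standard deviation at most $3\sqrt{\beta n}$. The mean of their maximum exceeds the larger mean by at most the sum of these standard deviations. Thus
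$$\mathbb EN(x)\le K\big((1+\eta)\nu+\tfrac32\alpha\big)+8\sqrt{\beta n}.\tag{8}$$
Combining (7) and (8) gives $\mathcal E_N\le26\sqrt{\beta n}$. ∎

## 6 How to conclude: from expectations to sample complexity

Changing one sample changes $Z_D$ by at most $3/n$. By McDiarmid's inequality, a deviation of $t$ from the mean in a given direction has probability at most
$$\exp(-nt^2/18).\tag{9}$$

**Upper bounds.** Let $\Lambda\ge1$. Checking the three terms of $\Delta$ separately gives
$$
\begin{aligned}
n\ge\Lambda n^*&\ \Longrightarrow\ \Delta\ge\sqrt{\Lambda\log(1/\delta)/n},\\
n\ge\Lambda k\max\big(\eta/\varepsilon,(\eta/\varepsilon)^{4/3}\big)&\ \Longrightarrow\ \Delta\ge\Lambda\eta^2k/n,\\
n\ge\Lambda k\eta/\varepsilon^2&\ \Longrightarrow\ \Delta\ge\sqrt\Lambda\,\eta\min(1,\sqrt{k/n}).
\end{aligned}
$$
Take $\Lambda$ to be a large constant. Lemmas 5, 7 and 10 then give $\mathbb EZ_D\ge c\Delta/2$ under the alternative, in cases (a), (b) and (c) respectively. Under the null, $\mathbb EZ_D=0$. By (9), accepting iff $Z_D\le c\Delta/4$ errs with probability at most $\delta$.

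**Lower bounds.** Theorem 1 gives $n_D\gtrsim n^*$ for every $D$, which completes (a). It also completes (b) and (c) when $\eta k$ is bounded by a constant, since the extra terms are then $O(1/\varepsilon^2)$. Moreover, by decreasing $\varepsilon_0$, we may assume that any valid tester has $n$ above any given constant.

Fix a valid acceptance interval $I$. We first show that, for an absolute $c_0>0$ and all large $n$,
$$[-c_0/\sqrt n,\ c_0/\sqrt n]\subseteq I.\tag{10}$$
Let $p=q$ be uniform on two points. Then $Z_D=\kappa Z_{\mathrm{TV}}$ with $\kappa\in[1,3/2]$. By the central limit theorem, $2\sqrt n\,Z_{\mathrm{TV}}$ converges in law to
$$|g_1-g_3|+|g_2-g_4|-|g_1-g_2|-|g_3-g_4|$$
for independent standard Gaussians $g_i$. Among the three ways to pair four distinct reals, two have equal total length and the third is strictly shorter. So the limit is positive with probability $1/3$ and negative with probability $1/3$.

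Consequently, for small $c_0$ and large $n$, each of the events $Z_D\ge c_0/\sqrt n$ and $Z_D\le-c_0/\sqrt n$ has probability above $1/4$. As $\delta\le1/4$, the interval $I$ meets both half-lines. This proves (10).

Let $C$ be the larger of the absolute constants in Lemmas 9 and 11. Fix $\beta\le1/4$ with $(C+17)\sqrt\beta\le c_0$, and take $\varepsilon_0\le c_\beta$. Suppose that $D$ and $n$ are as in one of these lemmas, and let $(p,q)$ be the pair it provides.

If $\mathbb EZ_D<0$, we adjust the pair. Let $S^+=\{j\in S:\sigma_j=1\}$ and pick $u\in S^+$. Move linearly from $(p,q)$ to
$$p^1=(1-2\beta)e_o+2\beta e_u,\qquad q^1=e_o.$$
Along the path, both distributions give $o$ mass at least $1-2\beta$, and their masses on $S^+$ differ by at least $2\varepsilon$. The endpoint is supported on two points, so its mean is nonnegative by (2). Since $\mathbb EZ_D$ is continuous in $(p,q)$, it vanishes somewhere on the path.

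In either case we have a pair with
$$\mathrm{TV}(p,q)>\varepsilon,\qquad p_o,q_o\ge1-2\beta,\qquad0\le\mathbb EZ_D\le C\sqrt{\beta/n}.$$
Resampling one observation changes it with probability at most $4\beta$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}Z_D\le\tfrac12\cdot4n\cdot4\beta\cdot(3/n)^2=72\beta/n.$$
By Chebyshev's inequality, $|Z_D|\le(C+17)\sqrt{\beta/n}\le c_0/\sqrt n$ with probability at least $3/4$. By (10), the tester accepts this far pair with probability at least $3/4$, a contradiction. This proves Theorem 2. ∎

## 7 Bonus: what about calibrating by permutations?

Theorem 2 concerns thresholds fixed in advance. A common alternative is to reshuffle the $4n$ samples among the four batches and reject when the observed statistic lies in the upper tail. The metric of Section 4 also defeats this one-sided test, even at total variation distance $1$.

**Proposition 12.** *There is an absolute $c>0$ such that, if $1800\le n\le c\eta k$, the metric $\rho$ of Lemma 9 admits distributions $p,q$ with disjoint supports for which*
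$$\mathbb EZ_{W_\rho}\le-c\eta\qquad\text{and}\qquad\Pr[Z_{W_\rho}\ge0]\le e^{-c\eta^2n}.$$
*The upper-tail permutation test at any level below $1/2$ has power at most $e^{-c\eta^2n}$ against this pair.*

*Proof.* For small $c$ we have $n\le m_0$. Use the block distributions of Lemma 9 with $m=n$, leaving no mass on $S$ or $o$. The proof of (5) is unchanged. Since the supports are disjoint,
$$n\,\mathbb EZ_{\mathrm{TV}}=\sum_j\mathbb E\big[\min(X_j,X'_j)+\min(Y_j,Y'_j)\big]\le n^2\sum_j(p_j^2+q_j^2)=\frac{2n}M\le\frac{hn}{60}.$$
Thus $\mathbb EZ_{W_\rho}\le-h/60$, and (9) gives the tail bound.

Exchanging the batches $X'$ and $Y$ negates the statistic, so its permutation distribution is symmetric about zero. A negative observed value therefore has $p$-value at least $1/2$. ∎
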